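\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\small

\title{\bf Extremal wet parts and random polytopes\\ of log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
Let $\mu$ be a log-concave probability measure on $\R^n$, $n\gr2$, and let $w_\mu(t)$ be the measure of the set of points of half-space depth at most $t$. We construct a convex body $K$ whose uniform measure $\mu_K$ satisfies
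$$w_\mu(t)\ls w_{\mu_K}(t)\qquad\text{for all }t>0.$$
Hence the best constant in the bound $w_\mu(t)\ls Dt^{2/(n+1)}$ is the same for log-concave measures as for convex bodies. It equals $(3\pi/2)^{2/3}$ in the plane and $n/2+O(\log n)$ in dimension $n$. We also extend the Blaschke--Groemer theorem. Uniform measures on ellipsoids are the only minimizers of the expected measure of the convex hull of $N$ independent points: among centrally symmetric log-concave measures for every $N\gr n+1$, and among all log-concave measures once $N$ exceeds a threshold depending only on $n$. The proofs represent a log-concave random vector, up to translation, as $Y/g(Y)$ with $Y$ uniform in a convex body and $g$ concave.
\end{abstract}

\section{Introduction}

In this work we ask whether a log-concave measure can have a larger wet part, or a smaller random polytope, than every convex body. We first recall what is known for convex bodies. Throughout, $n\gr2$ and $\alpha=2/(n+1)$.

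For a probability measure $\mu$ on $\R^n$, the half-space depth and the measure of the wet part are
$$q_\mu(x)=\inf\{\mu(H):H\text{ a closed half-space},\ x\in H\},\qquad w_\mu(t)=\mu(\{q_\mu\ls t\}).$$
If $X_1,X_2,\ldots$ are independent with distribution $\mu$, we put
$$P_N=\conv\{X_1,\ldots,X_N\},\qquad E_N(\mu)=\mathbb E\,\mu(P_N).$$
Both $w_\mu$ and $E_N(\mu)$ are affine invariants. We write $\mu_K$ for the uniform probability measure on a convex body $K$, and $B$ for the Euclidean unit ball. The following theorem goes back to Blaschke's solution of Sylvester's four-point problem \cite{Blaschke}, and is due in general to Groemer \cite{Groemer}.

\begin{theorem}\label{th:groemer}
If $K$ is a convex body in $\R^n$ and $N\gr n+1$, then $E_N(\mu_K)\gr E_N(\mu_B)$, with equality if and only if $K$ is an ellipsoid.
\end{theorem}

B\'ar\'any and Larman \cite{BL} showed that $1-E_N(\mu_K)$ has the order of $w_{\mu_K}(1/N)$, and that
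\begin{equation}\label{eq:BL}
w_{\mu_K}(t)\ls\overline b_nt^{\alpha}
\end{equation}
for all convex bodies $K$ in $\R^n$ and all $t>0$. Here $\overline b_n$ denotes the least constant with this property. It was recently shown that ellipsoids also maximize, among convex bodies, the probability that a sample is in convex position \cite{ConvexPosition}.

Much of this theory is now available for log-concave measures, up to constants depending on the dimension. Pafis \cite{Pafis} proved economic cap-covering theorems, Giannopoulos and Pafis \cite{GP} proved a doubling inequality for $w_\mu$, and \cite{Pafis-random} determines the order of the expected face numbers of $P_N$. For densities on a convex body that are positive and continuous near the boundary, the asymptotics of $E_N$ were found by B\"or\"oczky, Fodor and Hug \cite{BFH}.

The result closest to ours is \cite[Corollary~5.4]{Pafis}. If $\overline D_n$ is the least constant such that $w_\mu(t)\ls\overline D_nt^\alpha$ for all log-concave $\mu$ on $\R^n$ and all $t>0$, then
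\begin{equation}\label{eq:pafis}
\overline b_n\ls\overline D_n\ls\Bigl(\frac{n+1}{n-1}\Bigr)^{1+n(n-1)/(n+1)}\,\overline b_n.
\end{equation}
The factor on the right, which tends to $e^2$, comes from applying \eqref{eq:BL} to each level set of the density. It is natural to ask whether a non-constant density can really gain anything.

\medskip

\noindent\textbf{Main results.} It cannot, and a single convex body does at least as well at all levels simultaneously.

\begin{theorem}\label{th:wet}
For every log-concave probability measure $\mu$ on $\R^n$ there is a convex body $K$ in $\R^n$ such that $w_\mu(t)\ls w_{\mu_K}(t)$ for all $t>0$.
\end{theorem}

We prove a pointwise version in Section~\ref{sec:wet} (see Theorem~\ref{th:depth}). It follows that $\int\varphi(q_\mu)\,d\mu\ls\int\varphi(q_{\mu_K})\,d\mu_K$ for every non-increasing $\varphi\gr0$. Thus the infimum of the expected depth and the suprema of its negative moments are also the same for the two classes. For the constants in \eqref{eq:pafis} we obtain the following, again in Section~\ref{sec:wet}.

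\begin{theorem}\label{th:constants}
For every $n\gr2$ we have $\overline D_n=\overline b_n$. Moreover, $\overline D_2=(3\pi/2)^{2/3}$ and $\overline D_n=n/2+O(\log n)$.
\end{theorem}

Our second group of results concerns Theorem~\ref{th:groemer}. Its proof uses the convexity of the volume of a convex hull when the points move along parallel lines. Paouris and Pivovarov \cite{PP} extended this method to the volume of the convex hull of points with general densities. The convexity is lost when $\vol_n(P_N)$ is replaced by $\mu(P_N)$, and we argue differently. Let $q_*(\mu)=\max q_\mu$. It lies in $[1/e,1/2]$ when $\mu$ is log-concave, and equals $1/2$ when $\mu$ is also centrally symmetric.

\begin{theorem}\label{th:random}
There are $N_n\in\mathbb N$ and $\eta_n>0$, depending only on $n$, with the following property. Let $\mu$ be a log-concave probability measure on $\R^n$ and let $N\gr n+1$. Assume that at least one of the following holds:
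\begin{enumerate}
\item[\rm(a)] $\mu$ is centrally symmetric or, more generally, $q_*(\mu)\gr1/2-\eta_n$;
\item[\rm(b)] $N\gr N_n$.
\end{enumerate}
Then $E_N(\mu)\gr E_N(\mu_B)$, with equality if and only if $\mu$ is the uniform measure on an ellipsoid.
\end{theorem}

The proof occupies Sections~\ref{sec:crossing} and~\ref{sec:ellipsoid}. By Efron's identity \cite{Efron}, the expected number of vertices of $P_{N+1}$ is $(N+1)(1-E_N(\mu))$, so under the same hypotheses ellipsoids are the only maximizers of this number. For instance, four independent points from a centrally symmetric log-concave measure in the plane are in convex position with probability at most $1-35/(12\pi^2)$, the value for the disc.

The constants $N_n$ and $\eta_n$ come from a compactness argument and are not explicit. We do not know whether the conclusion holds when both (a) and (b) fail. If one extra point is allowed, however, no restriction is needed, and the comparison holds in distribution (see Section~\ref{sec:crossing}).

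\begin{theorem}\label{th:extra}
Let $\mu$ be a log-concave probability measure on $\R^n$, let $N\gr n$, and let $Z_1,\ldots,Z_N$ be independent and uniform in $B$. Then, for every $s\gr0$,
$$\PP\bigl(\mu(P_{N+1})>s\bigr)\gr\PP\bigl(\mu_B(\conv\{0,Z_1,\ldots,Z_N\})>s\bigr).$$
In particular, $E_{N+1}(\mu)\gr E_N(\mu_B)$.
\end{theorem}

The containment coverings of \cite{Pafis} are obtained by viewing $\mu$ as a central projection of the uniform measure on a convex body in $\R^{n+1}$. Since the exponent $\alpha$ depends on the dimension, we need a representation that keeps the dimension. We use one of the bodies introduced by Ball \cite{Ball}, and the radial map that carries its uniform measure to $\mu$. Milman and Sodin \cite{MS} used this radial transport to transfer isoperimetric inequalities. Our observation is that the map has the form $y\mapsto y/g(y)$ with $g$ concave. For Theorem~\ref{th:random} we deform it to the identity and count how often one sample point crosses a simplex spanned by others. Counting changes along a motion is a familiar device in the theory of $k$-sets \cite{AAHSW}, and related integral formulas for $\PP(x\in P_N)$ are due to Wagner and Welzl \cite{WW}.

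\smallskip

Section~\ref{sec:rep} fixes the notation and establishes the representation. Section~\ref{sec:wet} contains the proofs of Theorems~\ref{th:wet} and~\ref{th:constants}. In Section~\ref{sec:crossing} we prove Theorem~\ref{th:extra} and an exact formula for $E_N(\mu)-E_N(\mu_K)$. In Section~\ref{sec:ellipsoid} we study the sign of this difference and deduce Theorem~\ref{th:random}.

\section{Notation and a radial representation}\label{sec:rep}

The Euclidean norm is $\|\cdot\|_2$. For a convex body $K$ with $0\in\inte(K)$, we denote its gauge, radial function and support function by $\|\cdot\|_K$, $\rho_K$ and $h_K$. The symbol $c_n$ stands for a positive constant depending only on $n$, not necessarily the same at each occurrence.

A log-concave probability measure $\mu$ is always assumed to have a log-concave density $f$. This density is positive and continuous in the interior of the support and decays exponentially \cite[Lemma~2.2.1]{BGVV}. The depth $q_\mu$ is continuous and attains its maximum, and $q_\mu(x)=\mu(H)$ for some closed half-space $H\ni x$ \cite[Lemma~2.3]{Pafis}. By Gr\"unbaum's inequality the barycenter has depth at least $1/e$ (see \cite[Section~2.2]{BGVV}). Points of positive depth lie in the interior of the support.

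Ball's theorem \cite{Ball}, in the form given in \cite[Theorem~2.5.5]{BGVV}, states that if $F:\R^d\to[0,\infty)$ is log-concave, $F(0)>0$ and $p>0$, then
$$K_p(F)=\Bigl\{z\in\R^d:p\int_0^\infty F(rz)r^{p-1}\,dr\gr F(0)\Bigr\}$$
is convex.

\begin{theorem}\label{th:rep}
Let $\mu$ be a log-concave probability measure on $\R^n$ whose support contains $0$ in its interior, and let $K$ be the closure of $K_n(f)$. Then $K$ is a convex body, $0\in\inte(K)$, and there is a concave function $g:\inte(K)\to(0,\infty)$ with $g(0)=1$ such that
$$S(y)=\frac{y}{g(y)}$$
pushes $\mu_K$ forward to $\mu$. If $g$ is affine, then $\mu=\mu_K$.
\end{theorem}

\begin{proof}
For $u\in S^{n-1}$ put $m_u(R)=n\int_0^Rf(ru)r^{n-1}\,dr$. Then $f(0)\rho_K(u)^n=m_u(\infty)$, and this is bounded above and away from zero uniformly in $u$. So $K$ is a convex body with $0$ in its interior. Polar integration gives $\vol_n(K)=1/f(0)$.

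Apply Ball's theorem with $d=n+1$ and $p=n$ to $F(x,a)=f(x)\mathbf 1_{[-1,1]}(a)$. It shows that
$$\Bigl\{(y,a)\in\R^n\times[0,\infty):n\int_0^{1/a}f(ry)r^{n-1}\,dr\gr f(0)\Bigr\}$$
is convex, where $1/0=\infty$. For $y\in\inte(K)$, let $g(y)$ be the supremum of those $a$ for which $(y,a)$ belongs to this set. Then $g$ is concave and $g(0)=1$.

Let $y=\rho u$ with $0<\rho<\rho_K(u)$. The defining condition reads $m_u(\rho/a)\gr f(0)\rho^n$. The function $m_u$ is continuous, and it is strictly increasing as long as it is smaller than $m_u(\infty)$. Hence $0<g(y)<\infty$ and
$$m_u\bigl(\|S(y)\|_2\bigr)=f(0)\rho^n.$$
On the ray of direction $u$, therefore, $S$ carries the measure $f(0)\rho^{n-1}d\rho$ on $(0,\rho_K(u))$ to $f(ru)r^{n-1}dr$. Integrating over $u$ we get $S_\#\mu_K=\mu$.

If $g(y)=1+\ip vy$, then $S^{-1}(x)=x/(1-\ip vx)$. Computing the Jacobian, we find that $f(x)=f(0)(1-\ip vx)^{-(n+1)}$ near the origin. This function is log-concave only if $v=0$.
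\end{proof}

With $K$ and $g$ as above and $0\ls\tau\ls1$, we define
$$g_\tau=1-\tau+\tau g,\qquad S_\tau(y)=y/g_\tau(y),\qquad \mu_\tau=(S_\tau)_\#\mu_K.$$
Thus $\mu_0=\mu_K$ and $\mu_1=\mu$. We shall not need the intermediate measures to be log-concave.

\begin{lemma}\label{lem:basic}
Let $0\ls\tau\ls1$.
\begin{enumerate}
\item[\rm(i)] If $\lambda\gr1$ and $\lambda y\in\inte(K)$, then $g_\tau(\lambda y)/\lambda\ls g_\tau(y)-(1-1/\lambda)$.
\item[\rm(ii)] Hyperplanes are $\mu_\tau$-null, $q_{\mu_\tau}(0)=q_\mu(0)$, and every half-space that does not contain $0$ has $\mu_\tau$-measure at most $1-q_\mu(0)$.
\item[\rm(iii)] Let $y_1,\ldots,y_k\in\inte(K)$ and $y_0=\sum_i\lambda_iy_i$, where $\lambda_i\gr0$ and $\sum_i\lambda_i\ls1$. Then $g(y_0)\gr\sum_i\lambda_ig(y_i)$ and $S(y_0)\in\conv\{0,S(y_1),\ldots,S(y_k)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the concavity of $g_\tau$ on $[0,\lambda y]$, together with $g_\tau(0)=1$. It shows that $S_\tau$ is injective on each ray from the origin, and $S_\tau$ preserves directions. The preimage of a hyperplane is thus either contained in a hyperplane or meets each ray at most once, and in both cases it is null. Half-spaces with $0$ on their boundary have the same measure for all $\tau$, and a half-space that misses $0$ is contained in one of them. This proves (ii).

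The inequality in (iii) follows from concavity and $g(0)>0$. The inclusion then follows from $S(y_0)=\sum_i\lambda_i\frac{g(y_i)}{g(y_0)}S(y_i)$.
\end{proof}

\section{Comparison of wet parts}\label{sec:wet}

If the representation is centered at a deepest point, it can only increase depth.

\begin{theorem}\label{th:depth}
Let $\mu$ be a log-concave probability measure on $\R^n$ with $q_\mu(0)=q_*(\mu)$, and let $K$ and $S$ be given by Theorem~$\ref{th:rep}$. Then
$$q_{\mu_K}(y)\ls q_\mu(S(y)),\qquad y\in\inte(K).$$
\end{theorem}

\begin{proof}
Choose a half-space $H=\{x:\ip ux\gr b\}$ containing $S(y)$ with $\mu(H)=q_\mu(S(y))$. We have $b\gr0$. Otherwise $\mu(H)>q_\mu(0)$, because $f$ is positive near $0$, and this contradicts the choice of the origin.

Let $\ell$ be an affine function with $\ell\gr g$ and $\ell(y)=g(y)$, and put $H'=\{z:\ip uz\gr b\,\ell(z)\}$. This set contains $y$. It is a closed half-space, since it equals $H$ when $b=0$ and misses the origin when $b>0$. If $z\in H'\cap\inte(K)$, then $\ip uz\gr b\,g(z)$, that is, $S(z)\in H$. Therefore
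$$q_{\mu_K}(y)\ls\mu_K(H')\ls\mu_K(S^{-1}(H))=\mu(H).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:wet}$]
Translate a deepest point to the origin. Then
$$w_\mu(t)=\mu_K(\{q_\mu\circ S\ls t\})\ls\mu_K(\{q_{\mu_K}\ls t\})=w_{\mu_K}(t).\qedhere$$
\end{proof}

Next we estimate $\overline b_n$. Put $\omega_n=\vol_n(B)$. A point of norm $r\ls1$ has $\mu_B$-depth
$$\frac{\omega_{n-1}}{\omega_n}\int_r^1(1-s^2)^{\frac{n-1}2}\,ds\gr\frac{\omega_{n-1}}{(n+1)\omega_n}(1-r^2)^{\frac{n+1}2},$$
and $1-r^n\ls\frac n2(1-r^2)$. In both inequalities the ratio of the two sides tends to $1$ as $r\to1$. Hence
\begin{equation}\label{eq:ball}
\sup_{t>0}\frac{w_{\mu_B}(t)}{t^\alpha}=\gamma_n:=\frac n2\Bigl(\frac{(n+1)\omega_n}{\omega_{n-1}}\Bigr)^{\alpha}.
\end{equation}
In particular $\overline b_n\gr\gamma_n\gr1$, and $\gamma_2=(3\pi/2)^{2/3}$. In the plane, the matching upper bound follows from Dupin's classical description of the curve of buoyancy and the affine isoperimetric inequality.

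\begin{proposition}\label{prop:plane}
For every convex body $K$ in $\R^2$ and every $t>0$ we have $w_{\mu_K}(t)\ls(3\pi t/2)^{2/3}$.
\end{proposition}

\begin{proof}
We may assume that $K$ has area $1$ and that $t<1/2$. Let $u=(\cos\theta,\sin\theta)$ and $v=du/d\theta$. Define $r=r(\theta)$ by requiring the cap $K\cap\{\ip xu\gr r\}$ to have area $t$. Write its base as $\{ru+sv:|s-m(\theta)|\ls a(\theta)/2\}$, and let $c(\theta)$ be its centroid.

For a continuous function $\phi$, the integral of $\phi$ over $K\cap\{\ip xu\gr r\}$ is a $C^1$ function of $(r,\theta)$ as long as the line meets $\inte(K)$. Its partial derivatives are $-\int\phi\,ds$ and $\int s\phi\,ds$, both taken over the base. The choices $\phi=1$ and $\phi(x)=x$ give
$$r'=m,\qquad c'=\frac1t\int(s-m)(ru+sv)\,ds=\varrho\,v,\quad\text{where }\varrho=\frac{a^3}{12t}.$$
So $c$ bounds a convex body $M\subseteq K$ with radius of curvature $\varrho$. The affine isoperimetric inequality \cite[Section~10.5]{Schneider} gives
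$$\Bigl(\int_0^{2\pi}\varrho^{2/3}\,d\theta\Bigr)^3\ls8\pi^2\vol_2(M)\ls8\pi^2.$$

If $x\in K$ has depth less than $t$, then $\ip xu-r(\theta)$ is positive for some $\theta$ and negative at $\theta+\pi$. Thus $x$ lies on the base for at least two values of $\theta$. The map $(\theta,s)\mapsto ru+sv$ has Jacobian $|s-m|$, so the area formula yields
$$2\mu_K(\{q_{\mu_K}<t\})\ls\int_0^{2\pi}\frac{a^2}4\,d\theta=\frac{(12t)^{2/3}}4\int_0^{2\pi}\varrho^{2/3}\,d\theta\ls2\Bigl(\frac{3\pi t}2\Bigr)^{2/3}.$$
Applying this at levels decreasing to $t$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:high}
For every $n\gr2$ we have $\overline b_n\ls\frac n{n-1}(20n^2)^\alpha\gamma_n$.
\end{proposition}

\begin{proof}
We pass through Theorem~\ref{th:groemer}, as in \cite{BL}, and keep track of the dimension. Hayakawa, Lyons and Oberhauser \cite{HLO} proved that, for any distribution on $\R^n$ and any point of depth $q>0$, there is $k\ls(3n+1)/q$ such that the convex hull of $k$ independent samples contains the point with probability at least $1/2$. Splitting $N$ samples into groups of $k$, we see that their convex hull misses the point with probability at most $\min\{1,2^{1-Nq/(4n)}\}$.

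Let $\xi$ be a random variable with $\PP(\xi\gr z)=\min\{1,2^{1-z}\}$. Then $\mathbb E\xi=1+1/\log2<5/2$. By \eqref{eq:ball} and Jensen's inequality,
$$1-E_N(\mu_B)\ls\mathbb E\,w_{\mu_B}(4n\xi/N)\ls\gamma_n(10n/N)^\alpha.$$
A point of depth at most $t$ lies outside $P_N$ with probability at least $(1-t)^N$. So, for every convex body $K$ and $N\gr n+1$,
$$(1-t)^Nw_{\mu_K}(t)\ls1-E_N(\mu_K)\ls\gamma_n(10n/N)^\alpha.$$
For $t\ls1/(2n^2)$ choose $N=\lfloor1/(nt)\rfloor$. Then $N\gr\max\{2n,1/(2nt)\}$ and $(1-t)^N\gr1-1/n$, which gives $w_{\mu_K}(t)\ls\frac n{n-1}\gamma_n(20n^2t)^\alpha$. For larger $t$ the right-hand side exceeds $1$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:constants}$]
Uniform measures on convex bodies are log-concave, so $\overline b_n\ls\overline D_n$. Theorem~\ref{th:wet} gives the reverse inequality. The planar value follows from \eqref{eq:ball} and Proposition~\ref{prop:plane}. Since $\omega_n/\omega_{n-1}$ has order $n^{-1/2}$, both $\gamma_n$ and the bound in Proposition~\ref{prop:high} are $n/2+O(\log n)$.
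\end{proof}

We do not know whether $\overline b_n=\gamma_n$ for $n\gr3$.

\section{Random polytopes and a crossing formula}\label{sec:crossing}

Convex hulls that contain the center of the representation can be compared directly.

\begin{proof}[Proof of Theorem~$\ref{th:extra}$]
Condition on $X_{N+1}$, which lies almost surely in the interior of the support, and translate it to the origin. By Theorem~\ref{th:rep} we may take $X_i=S(Y_i)$ for $i\ls N$, with $Y_i$ independent and uniform in $K$. Lemma~\ref{lem:basic}(iii) gives
$$\mu(\conv\{0,X_1,\ldots,X_N\})\gr\mu_K(\conv\{0,Y_1,\ldots,Y_N\}).$$
We now use the following theorem of Paouris and Pivovarov \cite{PP}. For a compact convex set $C\subseteq\R^N$, the probability that $\{\sum_ic_iY_i:c\in C\}$ has volume greater than a given number does not increase when $K$ is replaced by the Euclidean ball of the same volume centered at $0$. Take $C=\conv\{0,e_1,\ldots,e_N\}$ and integrate over $X_{N+1}$.
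\end{proof}

If the origin is not in the convex hull, then $S$ may move a point out of the hull as well as into it. We now count both effects. Let $\mu$, $K$ and $g$ be as in Theorem~\ref{th:rep}, let $Y_0,Y_1,\ldots$ be independent and uniform in $K$, and put $X_i^\tau=S_\tau(Y_i)$. Almost surely, any $n$ of the $Y_i$ are linearly independent.

For a set $I$ of $n$ positive integers, write $Y_0=\sum_{i\in I}\lambda_iY_i$. All $\lambda_i$ are non-zero, and
$$X_0^\tau=\sum_{i\in I}\lambda_i\frac{g_\tau(Y_i)}{g_\tau(Y_0)}X_i^\tau.$$
The hyperplane $H_I^\tau$ through the points $X_i^\tau$, $i\in I$, misses the origin. We call its open side containing the origin \emph{inner} and the other open side \emph{outer}. The point $X_0^\tau$ is on the outer side, on $H_I^\tau$, or on the inner side according as
$$L_I(\tau)=\sum_{i\in I}\lambda_ig_\tau(Y_i)-g_\tau(Y_0)$$
is positive, zero, or negative. Note that $L_I$ is affine in $\tau$. Define the crossing event
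$$F_I=\{\lambda_i>0\text{ for all }i\in I,\ \ L_I(0)>0>L_I(1)\}.$$
On $F_I$, let $\tau_I\in(0,1)$ be the zero of $L_I$, and let $s_I$ be the $\mu_{\tau_I}$-measure of the outer side of $H_I^{\tau_I}$. The formula
$$\kappa(A)=\PP(F_I\cap\{s_I\in A\})$$
defines a finite positive measure that does not depend on $I$. By Lemma~\ref{lem:basic}(ii), it is concentrated on $[0,1-q_\mu(0)]$. Its total mass is $|\kappa|=\PP(F_I)$.

\begin{proposition}\label{prop:crossing}
Let $N=n+m$ with $m\gr1$. Then
\begin{equation}\label{eq:crossing}
E_N(\mu)-E_N(\mu_K)=\binom Nn\int\bigl((1-s)^m-s^m\bigr)\,d\kappa(s).
\end{equation}
Moreover,
\begin{equation}\label{eq:entry}
\PP\bigl(Y_0\notin\conv\{0,Y_1,\ldots,Y_N\},\ X_0^1\in\conv\{0,X_1^1,\ldots,X_N^1\}\bigr)\ls\binom Nn\int(1-s)^m\,d\kappa(s).
\end{equation}
\end{proposition}

\begin{proof}
Let $I$ range over the $n$-element subsets of $\{1,\ldots,N\}$. By Lemma~\ref{lem:basic}(ii), $L_I(0)$ and $L_I(1)$ are almost surely non-zero. If all $\lambda_i$ are positive and $L_I(0)=\sum_i\lambda_i-1<0$, then $L_I(1)\ls0$ by Lemma~\ref{lem:basic}(iii). So, almost surely, $X_0^\tau$ belongs to the simplex $\conv\{X_i^\tau:i\in I\}$ if and only if $F_I$ occurs and $\tau=\tau_I$. At that time it passes through the relative interior of the simplex, from the outer side to the inner side.

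The event $F_I$, the time $\tau_I$ and the hyperplane $H_I^{\tau_I}$ depend only on $Y_0$ and $(Y_i)_{i\in I}$. Given these points, the remaining $m$ points $X_j^{\tau_I}$ are independent with distribution $\mu_{\tau_I}$. Almost surely none of them lies on $H_I^{\tau_I}$. Let $F_I^+$ be the part of $F_I$ on which they all lie on the inner side, and $F_I^-$ the part on which they all lie on the outer side. Then
$$\PP(F_I^+)=\int(1-s)^m\,d\kappa(s),\qquad\PP(F_I^-)=\int s^m\,d\kappa(s).$$

Put $P^\tau=\conv\{X_1^\tau,\ldots,X_N^\tau\}$. The function $\tau\mapsto\mathbf 1\{X_0^\tau\in P^\tau\}$ is locally constant except where $X_0^\tau\in\partial P^\tau$. At such a time, Carath\'eodory's theorem, applied in a supporting hyperplane, puts $X_0^\tau$ in the convex hull of $n$ of the points. Hence $\tau=\tau_I$ for some $I$. The remaining points lie on one side of $H_I^\tau$, since otherwise $X_0^\tau$ would be interior to $P^\tau$. Thus $F_I^+$ or $F_I^-$ occurs.

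Conversely, suppose that $F_I^+$ or $F_I^-$ occurs. At time $\tau_I$ the simplex is a facet of $P^\tau$ that contains $X_0^\tau$ in its relative interior and contains none of the remaining points. In particular, this time determines $I$. For nearby times, $P^\tau$ coincides near $X_0^\tau$ with the closure of the inner side in the first case and of the outer side in the second. The indicator therefore changes by $+1$ and $-1$, respectively. We conclude that, almost surely,
$$\mathbf 1\{X_0^1\in P^1\}-\mathbf 1\{X_0^0\in P^0\}=\sum_I\bigl(\mathbf 1_{F_I^+}-\mathbf 1_{F_I^-}\bigr).$$
Taking expectations gives \eqref{eq:crossing}.

On the event in \eqref{eq:entry}, $X_0^\tau$ lies on the boundary of $\conv(\{0\}\cup P^\tau)$ for some $\tau$. It then lies in the convex hull of $n$ of the points $0,X_1^\tau,\ldots,X_N^\tau$, and by linear independence $0$ is not one of them. So $\tau=\tau_I$ for some $I$, and the remaining points lie on the side of the origin. Thus some $F_I^+$ occurs, and \eqref{eq:entry} follows from the union bound.
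\end{proof}

If $\mu$ is symmetric about the origin, then $\kappa$ is concentrated on $[0,1/2]$. In this case \eqref{eq:crossing} already gives $E_N(\mu)\gr E_N(\mu_K)\gr E_N(\mu_B)$ for every $N\gr n+1$.

\section{Extremality of ellipsoids}\label{sec:ellipsoid}

Without symmetry, the integrand in \eqref{eq:crossing} can be negative. To control this part we show that a fixed proportion of $\kappa$ lies in $[0,1/3]$, however small $|\kappa|$ may be. The first step is to detect the non-linearity of a convex function using only hyperplanes that pass near the boundary.

Set $\varepsilon=1/(32n)$ and $R=en^{3/2}$. Let $\Sigma=\{\theta\in[0,\infty)^n:\sum_i\theta_i=1\}$, with its uniform probability measure $d\theta$. For $\mathbf y=(y_1,\ldots,y_n)\in\inte(K)^n$ and a convex function $\psi$ on $\inte(K)$, put
$$y_\theta=\sum_i\theta_iy_i,\qquad d_\psi(\mathbf y,\theta)=\sum_i\theta_i\psi(y_i)-\psi(y_\theta)\gr0,\qquad V(\mathbf y)=\mu_K(\conv\{0,y_1,\ldots,y_n\}).$$
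Let $\mathcal G_K$ be the open set of linearly independent tuples $\mathbf y$ whose affine hull misses $(1-8\varepsilon)K$, and define
$$J_K(\psi)=\int_{\mathcal G_K}V(\mathbf y)\int_\Sigma\mathbf 1\{y_\theta\in(1-\varepsilon)K\}\,d_\psi(\mathbf y,\theta)\,d\theta\,d\mu_K^{\otimes n}(\mathbf y).$$

\begin{lemma}\label{lem:detect}
Let $K$ be a convex body with $B\subseteq K\subseteq RB$. If $\psi\gr0$ is an integrable convex function on $\inte(K)$ with $\psi(0)=0$, then $J_K(\psi)\gr c_n\int\psi\,d\mu_K$.
\end{lemma}

\begin{proof}
Suppose not. Then there are such pairs $(K_j,\psi_j)$ with $\int\psi_j\,d\mu_{K_j}=1$ and $J_{K_j}(\psi_j)\to0$. The value of a convex function at the center of a ball is at most its average over the ball. After passing to a subsequence we may therefore assume that $K_j\to K$ in the Hausdorff metric and that $\psi_j\to\psi$ locally uniformly in $\inte(K)$. The limit is convex and non-negative, and $\psi(0)=0$.

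We first show that $\psi=0$ on $(1-\varepsilon)K$. Let $U=\{y:1-8\varepsilon<\|y\|_K<1-\varepsilon\}$. If $\mathbf y\in\mathcal G_K\cap U^n$, then for large $j$ we have $\mathbf y\in\mathcal G_{K_j}$ and $\conv\{y_1,\ldots,y_n\}\subseteq(1-\varepsilon)K_j$. By Fatou's lemma and continuity, $\psi$ is affine on every such simplex.

Through any $z\in U$ there is a hyperplane that misses $(1-8\varepsilon)K$, and all nearby hyperplanes miss this body too. Hence, for a non-empty open set of directions, every segment of such a direction in a small ball about $z$ is an edge of one of the simplices above. Choose $n$ linearly independent directions from this set as coordinate axes. Near $z$, the function $\psi$ is affine in each coordinate, so it is a polynomial whose Hessian has zero diagonal. The Hessian is positive semidefinite, and hence vanishes. Since $n\gr2$, the set $U$ is connected, and $\psi$ agrees on $U$ with a single affine function $\ell$. By convexity, $\psi\gr\ell$ on $\inte(K)$ and $\psi\ls\ell$ on $\conv(U)$. So $\psi=\ell$ on $(1-\varepsilon)K$, and $\ell=0$ because $\psi\gr0=\psi(0)$.

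It follows that $\delta_j:=\max_{(1-2\varepsilon)K_j}\psi_j\to0$. Thus almost all of the integral of $\psi_j$ comes from $A_j=\inte(K_j)\setminus(1-2\varepsilon)K_j$. We show that this keeps $J_{K_j}(\psi_j)$ away from zero.

Fix $y_1\in A_j$, and choose a hyperplane $H$ through $y_1$ that supports $(1-5\varepsilon)K_j$, say at $z$. Since $B\subseteq K_j$, we have $\|y_1-z\|_2\gr3\varepsilon$, and $H$ is at distance at least $3\varepsilon$ from $(1-8\varepsilon)K_j$. Put $z_2=z$ and $z_i=z+\varepsilon v_i$ for $3\ls i\ls n$, where $v_3,\ldots,v_n$ are orthonormal, parallel to $H$ and orthogonal to $y_1-z$. The simplex with vertices $y_1,z_2,\ldots,z_n$ has orthogonal edges at $z$, with lengths in $[\varepsilon,2R]$. Consequently there is $r_n\in(0,\varepsilon)$, depending only on $n$, such that
$$\mathbf y\in\mathcal G_{K_j}\quad\text{and}\quad V(\mathbf y)\gr c_n\qquad\text{whenever }\|y_i-z_i\|_2\ls r_n\text{ for }2\ls i\ls n.$$
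These points satisfy $\|y_i\|_{K_j}\ls1-3\varepsilon$ for $i\gr2$. If also $1/4\ls\theta_1\ls1/3$, then $\|y_\theta\|_{K_j}\ls1-2\varepsilon$, and so $d_{\psi_j}(\mathbf y,\theta)\gr\psi_j(y_1)/4-\delta_j$. Integrating, we obtain
$$J_{K_j}(\psi_j)\gr c_n\int_{A_j}\Bigl(\frac{\psi_j}4-\delta_j\Bigr)_+d\mu_{K_j}\gr c_n\Bigl(\frac{1-\delta_j}4-\delta_j\Bigr),$$
which is a contradiction.
\end{proof}

\begin{proposition}\label{prop:kappa}
Let $\mu$ be a log-concave probability measure on $\R^n$ with $q_\mu(0)\gr1/e$. Then
$$\kappa([0,1/3])\gr c_n|\kappa|.$$
If $\mu$ is not the uniform measure on a convex body, then $|\kappa|>0$.
\end{proposition}

\begin{proof}
We first normalize $K$. Let $u\in S^{n-1}$ and $M=h_K(-u)/h_K(u)$. The homothety of ratio $M/(M+1)$, centered at a point of $K$ that minimizes $\ip u\cdot$, maps $K$ into $K\cap\{\ip u\cdot\ls0\}$. Since $q_{\mu_K}(0)\gr1/e$,
$$\frac1e\ls1-\Bigl(\frac M{M+1}\Bigr)^n\ls\frac n{M+1}.$$
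Thus $-K\subseteq enK$. Our construction commutes with invertible linear maps, which leave $\kappa$ unchanged. By John's theorem for $K\cap(-K)$ we may assume that $B\subseteq K\subseteq RB$. Concavity of $g$ on the segment $[-y/(en),y]$ also gives $g\ls1+en$.

Let $\ell\gr g$ be affine with $\ell(0)=1$, and put $\psi=\ell-g$ and $\delta=\int\psi\,d\mu_K$. By Theorem~\ref{th:rep}, $\delta>0$ unless $\mu=\mu_K$. Let $F=F_{\{1,\ldots,n\}}$, condition on $(Y_1,\ldots,Y_n)=\mathbf y$, and write $d(\theta)=d_\psi(\mathbf y,\theta)=g(y_\theta)-\sum_i\theta_ig(y_i)$. Up to a null set, $F$ occurs exactly when $Y_0=\lambda y_\theta$ with $\theta\in\Sigma$ and
\begin{equation}\label{eq:flip}
\lambda>1,\qquad\lambda y_\theta\in\inte(K),\qquad g(\lambda y_\theta)/\lambda>g(y_\theta)-d(\theta).
\end{equation}
By Lemma~\ref{lem:basic}(i), these values of $\lambda$ form an interval $(1,\Lambda(\theta))$, where $\Lambda(\theta)\gr1$ and
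$$1-1/\Lambda(\theta)\ls d(\theta)\ls\sum_i\psi(y_i).$$
Integration in the cone spanned by $\mathbf y$ gives
$$\PP(F\mid\mathbf y)=V(\mathbf y)\int_\Sigma(\Lambda^n-1)\,d\theta,\qquad V(\mathbf y)\int_\Sigma\Lambda^n\,d\theta\ls1.$$
Since $\Lambda^n-1\ls n\Lambda^n(1-1/\Lambda)$, we get $\PP(F\mid\mathbf y)\ls n\sum_i\psi(y_i)$. Hence
\begin{equation}\label{eq:upper}
|\kappa|\ls n^2\delta.
\end{equation}

For a lower bound, suppose that $y_\theta\in(1-\varepsilon)K$, so that $(1+\varepsilon)y_\theta\in\inte(K)$. Let $\lambda=1+\varepsilon h$ with $0<h\ls1$. Since $g$ is positive and concave,
$$g(\lambda y_\theta)/\lambda\gr(1-h)^2g(y_\theta)\gr g(y_\theta)-2h(1+en).$$
Thus \eqref{eq:flip} holds for $0<h<d(\theta)/(2+2en)$, and this upper limit is less than $1$. So $\Lambda(\theta)-1\gr c_nd(\theta)$. Lemma~\ref{lem:detect} now gives
\begin{equation}\label{eq:lower}
\PP\bigl(F\cap\{(Y_1,\ldots,Y_n)\in\mathcal G_K\}\bigr)\gr c_n\delta.
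\end{equation}
This proves the second assertion.

Suppose that the event in \eqref{eq:lower} occurs and that $Y_{n+1},\ldots,Y_{n+m}\in(1-8\varepsilon)K$. Then $Y_0$ is on the outer side of the hyperplane through $Y_1,\ldots,Y_n$, and the $m$ new points are on its inner side. Also $X_0^1\in\conv\{0,X_1^1,\ldots,X_n^1\}$. So the event in \eqref{eq:entry} occurs. Since $(1-8\varepsilon)^n\gr3/4$, we deduce from \eqref{eq:entry}, \eqref{eq:upper} and \eqref{eq:lower} that
$$c_n|\kappa|\Bigl(\frac34\Bigr)^m\ls\binom{n+m}n\Bigl(\kappa([0,1/3])+\Bigl(\frac23\Bigr)^m|\kappa|\Bigr),\qquad m\gr1.$$
Choosing $m$, in terms of $n$ only, so that $\binom{n+m}n(2/3)^m\ls\frac12c_n(3/4)^m$, we obtain the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:random}$]
If $\mu$ is the uniform measure on a convex body, the statement is Theorem~\ref{th:groemer}. Assume that it is not, translate a deepest point to the origin, and write $q_*=q_*(\mu)\gr1/e$. By Proposition~\ref{prop:kappa}, $|\kappa|>0$.

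Let $m=N-n\gr1$. The function $(1-s)^m-s^m$ is decreasing on $[0,1]$. On $[0,1/3]$ it is at least $\frac12(2/3)^m$. On $[0,1-q_*]$, which carries $\kappa$, it is at least
$$q_*^m-(1-q_*)^m\gr-m(1-2q_*)(1-1/e)^{m-1}.$$
Propositions~\ref{prop:crossing} and~\ref{prop:kappa} therefore give
$$E_N(\mu)-E_N(\mu_K)\gr\binom Nn|\kappa|\Bigl(\frac23\Bigr)^m\Bigl(\frac{c_n}2-(1-2q_*)a_m\Bigr),\qquad a_m=m\Bigl(\frac32\Bigr)^m\Bigl(1-\frac1e\Bigr)^{m-1}.$$
Since $1-1/e<2/3$, we have $a_m\to0$. Choose $N_n$ so that $a_m<c_n/2$ for all $m\gr N_n-n$, and choose $\eta_n>0$ so that $2\eta_n\sup_ma_m<c_n/2$. Under either (a) or (b) the right-hand side is positive. By Theorem~\ref{th:groemer},
$$E_N(\mu)>E_N(\mu_K)\gr E_N(\mu_B).\qedhere$$
\end{proof}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52A22, 52A40; Secondary 52A20, 60D05.

\smallskip

\noindent\textbf{Keywords.} Wet parts, half-space depth, log-concave measures, Ball's bodies, random polytopes, Sylvester's problem.

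\end{document}
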